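\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Flow}{Flow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\title{The Price of Importance Invariance in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is importance invariant if an example of weight $h$ affects
it exactly as $h$ consecutive copies would. We determine what this property
costs. Consider learners with regret $O(\sqrt W)$ on $W$ unweighted examples,
and give them data of total weight $W$ with weights up to $H$. Until regret
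becomes linear, the optimal regret is $\Theta(\sqrt{WH})$ without invariance,
while the invariant update of Karampatziakis and Langford suffers
$\Omega(H\sqrt W)$ under every learning rate schedule. We prove that the
optimum over all invariant learners is $\Theta(\sqrt{WH\log H})$, and we attain
it with a closed form, linear time update that does not know $H$. We also show
that every invariant parameter-free learner can be forced into linear regret by
weights of size $O(\log W)$. Behind the upper bound is a fact about ordinary
online convex optimization: optimal regret is achievable by a learner that, on
every loss sequence and for every $\epsilon$, makes only
$O(\epsilon^{-2}\log T)$ moves of size $\epsilon$. This bound is tight, and
gradient descent can make $\sqrt T$ moves of constant size. The same trajectory
is near optimal for all patterns of delay simultaneously, although the learner
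never observes the delays.
\end{abstract}

\section{INTRODUCTION}

Weighted examples are produced by active learning~\cite{BDL}, by subsampling,
and by reductions between learning problems. In each case the weight stands for
a number of examples. Karampatziakis and Langford~\cite{KL} turned this reading
into a requirement on the learner, called \emph{importance invariance}: cutting
an example into consecutive pieces of the same total weight must have no effect.
They met the requirement by following the gradient flow of each loss, and their
update became part of the default optimizer of Vowpal Wabbit.

Their regret analysis covers unit weights only. Chen and Orabona~\cite{CO} later
showed that, for many losses, the update has a better regret bound than gradient
descent with the same learning rate. But the right learning rate depends on the
weights. Adaptive methods~\cite{DHS,MS} find it from the sum of the squared
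weights, and this sum changes when an example is cut. So it has been unclear
whether a single learner can be invariant and also have optimal regret when
weights are large, which is the case invariance was introduced for.

We settle this question up to constant factors. Table~\ref{tab} summarizes the
answer. The original update loses a polynomial factor in the weights, whatever
its schedule. Every invariant learner loses a factor $\sqrt{\log H}$, even with
randomization, nonlinear predictions and unlimited computation. In particular,
this applies to running any online algorithm on replicated examples. Two extra
lines in the original update reduce the loss to exactly this factor. The lower
bound also limits parameter-free learning~\cite{OP}, to which Chen, Langford and
Orabona~\cite{CLO} brought the idea of following a flow: no such method has an
invariant extension that tolerates even logarithmic weights.

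\begin{table}[h]
\centering
\caption{Worst case regret against the unit ball in high dimension, with total
weight $W$ and weights at most $H\ge2$, for learners with regret $O(\sqrt W)$ on
unit weights. Each rate is capped at $W$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Learner & Regret & Source\\
\hline
Best learner, invariance not required & $\Theta(\sqrt{WH})$ & \cite{ABRT,DHS,MS}\\
Update of \cite{KL}, best schedule & $\Theta(H\sqrt W)$ & Proposition~\ref{prop:kl}\\
Best invariant learner & $\Theta(\sqrt{WH\log H})$ & Theorems~\ref{thm:closed} and~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

The upper bound rests on a phenomenon that does not involve weights. An
invariant learner cannot tell which of its predictions will be charged a large
weight, so it has to change its mind rarely at every time scale. We show that
this is compatible with optimal regret. In any geometry where mirror descent
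applies, we give an algorithm with regret $O(\sqrt T)$ that makes
$O(\epsilon^{-2}\log T)$ moves of size $\epsilon$ on every sequence. This is an
adversarial counterpart of the jump inequality for bounded
martingales~\cite{PX}, and here the logarithm is necessary. The algorithm's
iterates can also be used with arbitrary lags, chosen in hindsight, at nearly
the regret of a method tuned for those lags. Earlier methods for delayed or
batched feedback are either tuned to the delay~\cite{LSZ} or adapt by observing
missing feedback or batch boundaries~\cite{JGS,HIMM,RAR,QW}. Ours has none of
this information. From that literature we take the decomposition of delayed
regret into ordinary regret and movement.

Several other ingredients have precedents. Averaging the iterate with an older
copy of itself is the step of the Lookahead optimizer~\cite{ZLHB}. Regret bounds
with a negative term for movement between consecutive rounds are central to
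optimistic learning in games~\cite{SALS}. Slowing down a learner that is doing
well goes back to Bowling and Veloso~\cite{BV}, and drives the cautious optimism
of Soleymani, Piliouras and Farina~\cite{SPF}. Compounding of gains is familiar
from coin betting~\cite{OP}. Our contribution is to reinvest the gain from each
averaging step in a lower learning rate. The resulting negative term is
\emph{exponential} in the squared movement, and it is available at many time
scales at once.

Section~\ref{sec:setting} gives the definitions and the lower bound for the
original update. Section~\ref{sec:closed} derives the new update.
Section~\ref{sec:frame} develops its idea into a general framework, and
section~\ref{sec:props} deduces the results on lags and jumps.
Section~\ref{sec:lower} has the matching lower bounds and
section~\ref{sec:concl} concludes.

\section{PROBLEM SETTING}\label{sec:setting}

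In round $t$ the learner sees $x_t\in\mathbb{R}^d$ with Euclidean norm at most
one and predicts $p_t\in\mathbb{R}$. It then sees a label $y_t$ and a weight
$h_t>0$. The loss $\ell(p,y)$ is convex and $1$-Lipschitz in $p$. We write
\[
\Reg(u)=\sum_t h_t\bigl(\ell(p_t,y_t)-\ell(u^\top x_t,y_t)\bigr),\qquad
W=\sum_t h_t,\qquad Q=\sum_t h_t^2,
\]
and compete with vectors $\|u\|\le R$. A learner is \emph{invariant} if
replacing $(x,y,a+b)$ in its history by $(x,y,a),(x,y,b)$ never changes a later
prediction. For a randomized learner we ask that the distribution of the
prediction is unchanged. Without invariance the optimal regret is
$\Theta(R\sqrt Q)$, and $Q$ need not be known~\cite{ABRT,DHS,MS}.

\subsection{Why a Schedule Is Not Enough}

The update of~\cite{KL} predicts $w^\top x$, starts at $w=0$, and moves $w$ to
$v(h)=w-s(h)x$, where
\begin{equation}\label{eq:ode}
s'(h)\in\eta\,\partial_p\ell\bigl((w-s(h)x)^\top x,\,y\bigr),\qquad s(0)=0.
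\end{equation}
Closed forms for the common losses are given there. The curve $v$ is the
subgradient flow $v'\in-\eta\,\partial f(v)$ of $f(v)=\ell(v^\top x,y)$. We use
the following standard facts~\cite{Brezis}. For a closed convex function $f$,
this flow exists and is unique from every point where $f$ is finite, so running
it for time $a$ and then for time $b$ is the same as running it for time $a+b$.
Differentiating $\|v-u\|^2$ gives, for every $u$ with $f(u)$ finite,
\begin{equation}\label{eq:evi}
\int_0^h\bigl(f(v(a))-f(u)\bigr)\,da\le\frac{\|v(0)-u\|^2-\|v(h)-u\|^2}{2\eta}.
\end{equation}

Since the flow has speed at most $\eta$, it follows that
$\Reg(u)\le R^2/(2\eta)+\eta Q/2$. This is optimal if $\eta$ is tuned to $Q$.
But an invariant learner cannot observe $Q$, and a rate that suits unit weights
is too large for heavy ones. Letting $\eta$ depend on the total weight seen so
far, as in~\cite{KL}, does not help.

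\begin{prop}\label{prop:kl}
Let $W,H$ be positive integers, $B\ge1$, $W\ge20(B+H)$ and $d\ge W/H$. Run
\eqref{eq:ode} on the absolute loss with any nonnegative integrable schedule
$\eta(\cdot)$. If the regret against the unit ball is at most $B$ on all unit
weight sequences of length at most $W$, then some sequence with weights $H$ and
total weight at most $W$ has $\Reg(0)\ge WH/(16(B+H))$.
\end{prop}
Appendix~\ref{app:kl} has the proof. With $B=O(\sqrt W)$, weights of size
$\sqrt W$ already cause linear regret.

\section{A CLOSED FORM UPDATE}\label{sec:closed}

Call a maximal block of consecutive rounds with the same $(x,y)$ a \emph{run}.
The distance travelled during a run does not depend on how its weight is cut, so
an invariant learner may use it. When a run ends, Algorithm~\ref{alg:closed}
takes back half of that distance and lowers the learning rate according to its
square. Here $\Pi$ is the projection on the ball of radius $R$.

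\begin{algorithm}[h]
\caption{Invariant update with a self-adjusting learning rate}\label{alg:closed}
$w\leftarrow0$, \ $z\leftarrow0$, \ $\eta\leftarrow\eta_1$\\
\textbf{for} $t=1,2,\dots$ \textbf{do}\\
\mbox{\quad}predict $w^\top x_t$, then observe $y_t$ and $h_t$\\
\mbox{\quad}\textbf{if} $t>1$ and $(x_t,y_t)\ne(x_{t-1},y_{t-1})$ \textbf{then}\\
\mbox{\qquad}$\eta\leftarrow\eta\big/\bigl(1+\|w-z\|^2/(32R^2)\bigr)$\\
\mbox{\qquad}set both $w$ and $z$ to $\Pi\bigl((w+z)/2\bigr)$\\
\mbox{\quad}$w\leftarrow w-s(h_t)x_t$, with $s$ from \eqref{eq:ode} clipped so
that $|w^\top x_t|\le R\|x_t\|$\\
\textbf{done}
\end{algorithm}

The last step is the subgradient flow of the loss restricted to the slab
$|w^\top x_t|\le R\|x_t\|$, which contains the ball. This flow is one
dimensional and autonomous, so it moves monotonically along a line. Cutting an
example changes neither the runs nor the flow, and hence the algorithm is
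invariant. A round costs $O(d)$ operations and one evaluation of $s$, for any
real weight.

We first bound the regret measured along the flow. Let $v_t(\cdot)$ be the flow
in round $t$, and put
\[
\Flow(u)=\sum_t\int_0^{h_t}\bigl(\ell(v_t(a)^\top x_t,y_t)-\ell(u^\top x_t,y_t)\bigr)\,da .
\]
Let the flow in run $r$ start at $z_r$ and end at $\bar z_r$. Put
$\delta_r=\|\bar z_r-z_r\|$ and $V=\sum_r\delta_r^2$.

\begin{lem}\label{lem:flow}
If $\|u\|\le R$, then
$\displaystyle\Flow(u)\le\frac{R^2}{\eta_1}-\frac{4R^2}{\eta_1}\bigl(e^{V/(36R^2)}-1\bigr)$.
\end{lem}
\begin{proof}
Let there be $n$ runs, and let $\sigma_r$ be the inverse learning rate in run
$r$. Then $z_{r+1}=\Pi((z_r+\bar z_r)/2)$ and
$\sigma_{r+1}=\sigma_r(1+\delta_r^2/(32R^2))$, which we take as definitions for
$r=n$. Put $a_r=\|z_r-u\|^2\le4R^2$. Projection does not increase the distance
to $u$, so the parallelogram law gives
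$a_r+\|\bar z_r-u\|^2\ge2a_{r+1}+\delta_r^2/2$. By \eqref{eq:evi}, run $r$
contributes at most
\[
\frac{\sigma_r}2\bigl(a_r-\|\bar z_r-u\|^2\bigr)
\le\sigma_r(a_r-a_{r+1})-\frac{\sigma_r\delta_r^2}{4}
=\sigma_r(a_r-a_{r+1})-8R^2(\sigma_{r+1}-\sigma_r).
\]
Summing by parts and using $a_1\le R^2$, we get
$\Flow(u)\le\sigma_1R^2-4R^2(\sigma_{n+1}-\sigma_1)$. The flow moves
perpendicularly across a slab of width $2R$, so $\delta_r\le2R$. The inequality
$\ln(1+x)\ge x/(1+x)$ now gives $\ln(\sigma_{n+1}/\sigma_1)\ge V/(36R^2)$.
\end{proof}

The true regret exceeds $\Flow(u)$ by at most $2\sqrt{QV}$. Thus the cost of
movement grows like $\sqrt V$ and its reward grows exponentially in $V$.
Maximizing over $V$ gives the upper bound, with details in
appendix~\ref{app:closed}.

\begin{thm}\label{thm:closed}
For every $\eta_1>0$, every weighted sequence and every $\|u\|\le R$,
Algorithm~\ref{alg:closed} has
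\[
\Reg(u)\le\frac{R^2}{\eta_1}+12R\sqrt{Q\,\ln\Bigl(1+\frac{9\eta_1^2Q}{R^2}\Bigr)}.
\]
\end{thm}

With $\eta_1=R/\sqrt W$ and weights at most $H$ we have $Q\le WH$, so the regret
is $O(R\sqrt{WH\ln(1+H)})$ for all $H\ge1$ simultaneously. With $\eta_1=R$,
nothing about the weights needs to be known, and the regret is
$O(R+R\sqrt{Q\ln(2+Q)})$.

The theorem also gives a strong form of the robustness to the learning rate that
was sought in~\cite{KL}. The bound never exceeds $R^2/\eta_1+36\eta_1Q$, which
is the usual bound up to a constant. But a rate that is too large by a factor
$k\ge2$ now costs a factor $O(\sqrt{\ln k})$ rather than $k$.

\subsection{Importance Sampling}

Fix any stream of $T$ labeled examples. Suppose that label $t$ is requested with
a probability $\pi_t>0$ depending on $x_t$ and the past, and is then given
weight $1/\pi_t$. The expected regret on the whole stream equals $\E\Reg(u)$.
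The bound of Theorem~\ref{thm:closed} is concave in $Q$, because a geometric
mean of nonnegative concave functions is concave. So it holds for the whole
stream with $Q$ replaced by $\E\sum_t1/\pi_t$. The sampler in~\cite{KL} has
$\pi_t$ proportional to the learning rate, which makes the usual term $\eta Q$
linear in $T$. With $R=1$ and $\pi_t\ge\eta_1=T^{-1/2}$, the new bound is
$O(T^{3/4}\sqrt{\ln T})$.

\section{A FRAMEWORK FOR SLOWING DOWN}\label{sec:frame}

Algorithm~\ref{alg:closed} relies on recognizing a repeated example. We now drop
this device, along with linear models and the Euclidean norm, and work in
unweighted online convex optimization.

Let $K$ be a compact convex set in a finite dimensional normed space. Let
$\psi:K\to[0,1]$ be continuous and $1$-strongly convex. Strong convexity at a
midpoint shows that $K$ has diameter at most $\sqrt8$. If instead $\psi$ has
range $[0,R^2]$, we rescale $K$, and all distances and regrets below are
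multiplied by $R$. For example, $R=\sqrt{\ln N}$ for $N$ experts. Define
\[
P(\phi)=\argmin_{v\in K}\ \psi(v)-\ip{\phi}{v}.
\]
In round $t$ the learner plays $w_t\in K$ and receives an arbitrary $g_t$ of
dual norm at most one.

The learner keeps a dual vector $\phi$ and a countable family of
\emph{anchors}, which play the role of $z$ above. Anchor $j$ has a dual vector
$\phi_j$, a position $z_j=P(\phi_j)$ and a mass $m_j$. The initial masses
$b_j>0$ have a finite sum $b$. The inverse learning rate is
$M_t=\sqrt t+\sum_jm_j$, with the masses taken at the start of round $t$. An
anchor stays in place until it is \emph{recalled}. It is then averaged with the
iterate, and its mass grows.

\begin{algorithm}[h]
\caption{Dual averaging with anchors}\label{alg:anchor}
$\phi\leftarrow0$, and $\phi_j\leftarrow0$, $m_j\leftarrow b_j$ for all $j$\\
\textbf{for} $t=1,2,\dots$ \textbf{do}\\
\mbox{\quad}play $w_t=P(\phi)$, receive $g_t$, and choose a finite set $J$ of anchors to recall\\
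\mbox{\quad}$\bar\phi\leftarrow\bigl(M_t\phi+\sum_{j\in J}m_j\phi_j-g_t\bigr)\big/\bigl(M_t+\sum_{j\in J}m_j\bigr)$, \ $c\leftarrow P(\bar\phi)$\\
\mbox{\quad}\textbf{for} $j\in J$ \textbf{do}\\
\mbox{\qquad}$\rho_j\leftarrow\|w_t-c\|+\|c-z_j\|$, \ $\gamma_j\leftarrow1+\rho_j^2/12$\\
\mbox{\qquad}$m_j\leftarrow\gamma_jm_j$, \ $\phi_j\leftarrow\bar\phi/\gamma_j$\\
\mbox{\quad}$\phi\leftarrow(M_t/M_{t+1})\,\bar\phi$\\
\textbf{done}
\end{algorithm}

If anchor $j$ is recalled in round $t$, let $r_{j,t}$ be the diameter of the set
consisting of $w_t$ and the old and new positions of the anchor. Otherwise let
$r_{j,t}=0$. Put $V_j=\sum_{t\le T}r_{j,t}^2$.

\begin{thm}\label{thm:master}
For every rule for recalling anchors, every $T$ and every $u\in K$,
\[
\sum_{t=1}^T\ip{g_t}{w_t-u}\le2b+2\sqrt T-\sum_jb_j\bigl(e^{V_j/28}-1\bigr).
\]
\end{thm}

Appendix~\ref{app:master} has the proof. To control some measure of movement, it
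now suffices to design a recall rule whose $V_j$ dominates it. Because the
negative term is exponential, a small initial mass costs only an additive
logarithm in $V_j$. Many rules can therefore run together.

\section{PROPERTIES OF THE TRAJECTORY}\label{sec:props}

Fix $b\ge1$. For each $j=0,1,2,\dots$ we use two anchors, each of initial mass
$b\,2^{-j-2}$.
\begin{itemize}
\item The \emph{timed anchor} has a time scale $A=2^jb$ and a threshold
$\theta_t$, with $\theta_1=4$. It is recalled in round $t$ if its distance from
$w_t$ exceeds $\theta_t$. In every round,
$\theta_{t+1}=\max(\theta_t+r_t-1/A,\,0)$, where $r_t$ is this anchor's value of
$r_{j,t}$.
\item The \emph{fixed anchor} is recalled in round $t$ if $t>4^j$ and its
distance from $w_t$ exceeds $2^{-j}$.
\end{itemize}
A timed anchor cannot be recalled while $t\le A+1$, because then
$\theta_t\ge3>\sqrt8$. So only $O(\log t)$ anchors need to be stored in round
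$t$, and the round costs $O(\log t)$ vector operations and evaluations of $P$.
Both theorems below concern this one algorithm. By Theorem~\ref{thm:master} its
ordinary regret is at most $2b+2\sqrt T$ for all $T$. We write $C$ for universal
constants.

\subsection{All Lags at Once}

\begin{thm}\label{thm:lag}
For every $T$, every $u\in K$ and all integers $0\le\tau_t<t$, with
$\Lambda=T+\sum_t\tau_t$,
\[
\sum_{t=1}^T\ip{g_t}{w_t-u}+\sum_{t=1}^T\|w_t-w_{t-\tau_t}\|
\le C\Bigl(b+\sqrt{\Lambda\ln(2+\Lambda/b^2)}\Bigr).
\]
\end{thm}

Appendix~\ref{app:lag} has the proof. Let $f_t$ be convex and $1$-Lipschitz, and
let $g_t$ be a subgradient at $w_t$. The left side then bounds the \emph{stale
regret} $\sum_t(f_t(w_{t-\tau_t})-f_t(u))$. The trajectory does not depend on
the lags, so one training run serves any number of users who refresh their
copies of the model at unknown times. With $b=\sqrt T$, a user whose mean lag is
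$\bar\tau$ has regret $O(\sqrt{(1+\bar\tau)T\ln(2+\bar\tau)})$. The left side
also bounds the stale regret when $g_t$ is a subgradient at $w_{t-\tau_t}$, as
in asynchronous training without timestamps.

Integer importance weights are a special case. Feed an example of weight $h$ to
the algorithm $h$ times. This learner is invariant, and its weighted regret is
the stale regret with lags $0,1,\dots,h-1$ on the copies. Since
$\Lambda=\sum_th_t(h_t+1)/2\le Q$, the rate of Theorem~\ref{thm:closed} extends
to all Lipschitz convex losses and to every geometry of
section~\ref{sec:frame}.

\subsection{Few Changes of Mind}

Let $N_T(\epsilon)$ be the largest $n$ for which there are rounds
$s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n\le T$ with
$\|w_{t_i}-w_{s_i}\|\ge\epsilon$ for all $i$. Gradient descent on $[-1,1]$ with
step $1/\sqrt T$ has $N_T(1)=\Omega(\sqrt T)$ when the gradient changes sign
every $\lceil2\sqrt T\rceil$ rounds.

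\begin{thm}\label{thm:jump}
On every sequence, $N_T(\epsilon)\le C\epsilon^{-2}\ln(2T)$ for all $T$ and all
$0<\epsilon\le1$.
\end{thm}

Appendix~\ref{app:jump} has the proof. For an application, take $b=1$ and
publish $w_t$ only when it is at distance at least $\epsilon$ from the last
published point. This makes $O(\epsilon^{-2}\ln T)$ switches and has regret
$O(\sqrt T+\epsilon T)$. Against an adaptive adversary, the minimax regret with
$k$ switches is $\Theta(T/\sqrt k)$~\cite{CYLK}. So roundings of one trajectory
are within $O(\sqrt{\ln T})$ of optimal for all switching budgets.

\section{LOWER BOUNDS}\label{sec:lower}

A learner with small unweighted regret must eventually give in to an example
that keeps repeating. Once it does, the adversary can contradict that example
with a single heavy one. The learner can resist for longer only if it has built
up a lead over the comparators, and the adversary can make it pay each time this
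lead doubles. Counting the doublings gives the logarithm.

\begin{thm}\label{thm:lower}
There are universal constants $c_0,X_0>0$ with the following property. Let
$R\ge1$, let $W,H$ be positive integers, and let $B\ge R\sqrt W$ satisfy
$X_0B\le R\sqrt{WH}\le W/2$. Consider the absolute loss with labels in $\{0,1\}$
in dimension $d\ge W/H$. Suppose an invariant learner, possibly randomized, has
$\E\Reg(u)\le B$ for all $\|u\|\le R$ on every unit weight sequence of length at
most $W$. Then there is a fixed sequence, with weights in $\{1,H\}$ and total
weight at most $W$, on which
\[
\E\Reg(0)\ge c_0\min\Bigl\{W,\ R\sqrt{WH\,\ln(R^2WH/B^2)}\Bigr\}.
\]
\end{thm}

Appendix~\ref{app:lower} has the proof. Algorithm~\ref{alg:closed} with
$\eta_1=R^2/B$ has regret $O(B)$ on unit weights and matches the second term of
the minimum. Clipping its predictions to $[0,1]$ matches the first as well. This
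determines the tradeoff between unweighted and weighted regret up to constants.
In particular, no invariant learner has regret $O(R\sqrt Q)$ on all sequences.
The proof uses only integer weights, so by replication the logarithm in
Theorem~\ref{thm:lag} cannot be removed either.

The hypothesis of Theorem~\ref{thm:lower} concerns comparators of norm $R$, but
its conclusion concerns $u=0$. An invariant learner therefore pays for its
largest comparator even when a small one would do.

\begin{cor}\label{cor:free}
Let $L\ge1$, $H=\lceil4X_0^2L^2\rceil$, $W\ge4H$ and $d\ge W/H$, with the same
loss and labels. Suppose an invariant learner has
$\E\Reg(u)\le L(1+\|u\|)\sqrt W$ for all $\|u\|\le\sqrt W$ on every unit weight
sequence of length at most $W$. Then $\E\Reg(0)=\Omega(W)$ on some sequence with
weights in $\{1,H\}$ and total weight at most $W$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $R=\frac12\sqrt{W/H}$ and $B=2LR\sqrt W$.
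Then $R\sqrt{WH}=W/2$ and $R\sqrt{WH}/B=\sqrt H/(2L)\ge X_0$.
\end{proof}

Parameter-free algorithms achieve $L=O(\sqrt{\ln W})$ on unit
weights~\cite{OP}. So every invariant extension of such an algorithm, whether by
replication or by a differential equation, has linear regret with weights
$O(\ln W)$. In contrast, multiplying its gradients by $h_t/H$ keeps the regret
within logarithmic factors of $(1+\|u\|)\sqrt W$.

The same adversary shows that Theorem~\ref{thm:jump} is tight.

\begin{thm}\label{thm:jumplower}
Let $B\ge\sqrt T$ and $2B/T\le\epsilon\le1/8$. Suppose a deterministic learner
in Euclidean $\mathbb{R}^{T+1}$ has regret at most $B$ against the unit ball on
every sequence of at most $T$ linear losses with $\|g_t\|\le1$. Then on some
such sequence
$N_T(\epsilon)\ge\lfloor\log_2(\epsilon T/B)\rfloor/(256\epsilon^2)$.
\end{thm}

Appendix~\ref{app:jumplower} has the proof. For $B=O(\sqrt T)$ and
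$T^{-0.49}\le\epsilon\le1/8$, the optimal number of jumps is thus
$\Theta(\epsilon^{-2}\log T)$.

\section{CONCLUSIONS}\label{sec:concl}

Importance invariance costs a factor $\Theta(\sqrt{\log H})$ in regret, and a
small change to the update of~\cite{KL} pays no more than that. An invariant
learner can be made almost insensitive to an overly large learning rate, but it
cannot adapt to the norm of the comparator. The mechanism is that a learner
which moves a lot can earn a lead, and can spend the lead on moving less. This
also gives no-regret trajectories with the fewest possible large moves.

Our lower bounds use a dimension that grows with the sequence, and the price in
fixed dimension remains open. We have not shown that the logarithm is needed
when gradients are computed at the stale points. The constants are not optimized
and we report no experiments.

\appendix
\section*{APPENDIX}

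\section{PROOF OF THE BOUND FOR SCHEDULES}\label{app:kl}
\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Let $L=\lfloor2B\rfloor+1\le3B$. Every interval $I\subseteq[0,W]$ of length $L$
with integer endpoints has $\int_I\eta\ge1/2$. Otherwise, present $x=0$ before
$I$, and present a fixed unit vector $e$ with label $1$ during $I$, all with
unit weights. The predictions stay below $1/2$, so $\Reg(e)\ge L/2>B$.

Take $n=\lfloor W/H\rfloor$ consecutive blocks of length $H$, and let
$\kappa_i=\min(1,\int_{\text{block }i}\eta)$. Any $k=\lceil L/H\rceil$
consecutive blocks have $\sum\kappa_i\ge1/2$. For $i<n$, pair block $i$ with
block $i+1$, either for all odd $i$ or for all even $i$, and fill unpaired
blocks with $x=0$. In each pair present $(e,1,H)$ and then $(e,-1,H)$, where $e$
is an unused basis vector. The two predictions are $0$ and $\kappa_i$, so the
pair adds $H\kappa_i$ to $\Reg(0)$. For one of the two parities,
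\[
\Reg(0)\ge\frac H2\sum_{i<n}\kappa_i\ge\frac H4\Bigl\lfloor\frac{n-1}k\Bigr\rfloor
\ge\frac{WH}{16(B+H)}.
\]
The last step uses $n-1\ge0.9W/H$ and $k\le3(B+H)/H$, which give
$(n-1)/k\ge0.3W/(B+H)\ge6$.
\end{proof}

\section{PROOF OF THE WEIGHTED REGRET BOUND}\label{app:closed}
\begin{proof}[Proof of Theorem~\ref{thm:closed}]
In round $t$, let $\alpha_t$ be the distance moved by $w$ in the averaging step
(zero if there is none), and let $\lambda_t$ be the distance moved by the flow.
Every point $v_t(a)$ is within $\alpha_t+\lambda_t$ of the vector used to
predict. Hence
\[
\Reg(u)\le\Flow(u)+\sum_th_t(\alpha_t+\lambda_t).
\]
The flow is monotone along a line, so the $\lambda_t$ of run $r$ sum to
$\delta_r$. Thus $\sum_t\lambda_t^2\le V$. The midpoint of $z_r$ and $\bar z_r$
is at distance $\delta_r/2$ from $\bar z_r$. It is within $\delta_r/2$ of its
projection, because $z_r$ lies in the ball. Thus
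$\|z_{r+1}-\bar z_r\|\le\delta_r$ and $\sum_t\alpha_t^2\le V$. By
Cauchy--Schwarz, $\Reg(u)\le\Flow(u)+2\sqrt{QV}$.

Put $v=V/(36R^2)$, $a=12R\sqrt Q$ and $\beta=4R^2/\eta_1$. Lemma~\ref{lem:flow}
gives
\[
\Reg(u)-R^2/\eta_1\le a\sqrt v-\beta(e^v-1).
\]
If the right side is not positive, we are done. Otherwise
$\beta(e^v-1)<a\sqrt v\le a\sqrt{e^v-1}$, so $v<\ln(1+a^2/\beta^2)$. The right
side is then at most $a\sqrt{\ln(1+a^2/\beta^2)}$, and
$a^2/\beta^2=9\eta_1^2Q/R^2$.
\end{proof}

\section{PROOF OF THE ANCHOR INEQUALITY}\label{app:master}
Let $F_\phi(v)$ be $\psi(v)-\ip{\phi}{v}$ minus its minimum over $K$. Then
$0\le F_0\le1$, and strong convexity gives
\begin{equation}\label{eq:sc}
F_\phi(v)\ge\tfrac12\|v-P(\phi)\|^2 .
\end{equation}
The next lemma bounds the effect of adding mass.

\begin{lem}\label{lem:dilute}
If $\gamma\ge1$, then $\gamma F_{\phi/\gamma}\le F_\phi+\gamma-1$ on $K$, and
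$\|P(\phi/\gamma)-P(\phi)\|^2\le\gamma-1$.
\end{lem}
\begin{proof}
The functions $\gamma F_{\phi/\gamma}$ and $F_\phi+(\gamma-1)F_0$ differ by a
constant. The first has minimum zero and the second is nonnegative, so the first
is at most the second. This and $F_0\le1$ give the first claim. For $c=P(\phi)$
and $c'=P(\phi/\gamma)$, two uses of \eqref{eq:sc} give
\[
\|c-c'\|^2\le F_\phi(c')+\gamma F_{\phi/\gamma}(c)=(\gamma-1)(\psi(c)-\psi(c'))\le\gamma-1.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Let $\Phi_t=M_tF_\phi(u)+\sum_jm_jF_{\phi_j}(u)$, evaluated at the start of
round $t$. Then $\Phi_t\ge0$ and $\Phi_1\le1+2b$. Fix a round $t$, and let
$\phi,\phi_j,z_j,m_j$ denote the values at its start. The total mass of the
anchors grows by $\Delta_t=\sum_{j\in J}m_j\rho_j^2/12$ in this round. Define
\[
\Gamma(v)=M_tF_\phi(v)+\sum_{j\in J}m_jF_{\phi_j}(v)+\ip{g_t}{v-w_t}.
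\]
By the definition of $\bar\phi$, this function differs from
$(M_t+\sum_{j\in J}m_j)F_{\bar\phi}(v)$ by a constant. Since
$F_{\bar\phi}(c)=0$, the constant is $\Gamma(c)$. Using \eqref{eq:sc} and
$M_t\ge\sqrt t+\sum_{j\in J}m_j$,
\begin{align*}
\Gamma(c)&\ge\frac{\sqrt t}2\|c-w_t\|^2-\|c-w_t\|
+\frac12\sum_{j\in J}m_j\bigl(\|c-w_t\|^2+\|c-z_j\|^2\bigr)\\
&\ge-\frac1{2\sqrt t}+\frac14\sum_{j\in J}m_j\rho_j^2=-\frac1{2\sqrt t}+3\Delta_t .
\end{align*}
Let $\bar\Phi_t$ be $\Phi_t$ with $\phi$ and the recalled $\phi_j$ replaced by
$\bar\phi$, and with the masses unchanged. Evaluating $\Gamma$ at $u$ gives
\[
\ip{g_t}{w_t-u}=\Phi_t-\bar\Phi_t-\Gamma(c).
\]
By Lemma~\ref{lem:dilute}, each unit of added mass raises the potential by at
most one. The anchors gain $\Delta_t$, and
$M_{t+1}-M_t\le\Delta_t+1/(2\sqrt t)$. So
$\Phi_{t+1}\le\bar\Phi_t+2\Delta_t+1/(2\sqrt t)$, and therefore
\[
\ip{g_t}{w_t-u}\le\Phi_t-\Phi_{t+1}+\frac1{\sqrt t}-\Delta_t .
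\]
Summing, with $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, bounds the regret by
$2b+2\sqrt T-\sum_t\Delta_t$.

It remains to bound the growth of each mass from below. By
Lemma~\ref{lem:dilute}, the new position of a recalled anchor is within
$\rho_j/\sqrt{12}$ of $c$. Hence $r_{j,t}\le(1+1/\sqrt{12})\rho_j$, which
implies $r_{j,t}^2\le\frac53\rho_j^2$. Also $r_{j,t}^2\le8$. It follows that
\[
\ln\gamma_j\ge\ln\Bigl(1+\frac{r_{j,t}^2}{20}\Bigr)\ge\frac{r_{j,t}^2}{20+r_{j,t}^2}\ge\frac{r_{j,t}^2}{28}.
\]
The final mass of anchor $j$ is thus at least $b_je^{V_j/28}$, and
$\sum_t\Delta_t\ge\sum_jb_j(e^{V_j/28}-1)$.
\end{proof}

\section{PROOF OF THE BOUND FOR LAGS}\label{app:lag}
\begin{proof}[Proof of Theorem~\ref{thm:lag}]
Fix a timed anchor with scale $A=2^jb$. Its initial mass is $\beta=b^2/(4A)$.
Let $z_t$ be its position at the start of round $t$, and put
$V=\sum_{t\le T}r_t^2$ and $\theta_t^+=\theta_t+r_t$. Whether or not it is
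recalled,
\[
\|w_t-z_t\|\le\theta_t^+,\qquad\|w_t-z_{t+1}\|\le\theta_t^+,\qquad\|z_{t+1}-z_t\|\le r_t .
\]
The threshold rule gives $\theta_{i+1}^+\ge\theta_i^++r_{i+1}-1/A$. So for $s<t$
we have $\theta_s^++\sum_{s<i\le t}r_i\le\theta_t^++(t-s)/A$. Passing from $w_s$
to $w_t$ through $z_{s+1},\dots,z_t$, we get
\begin{equation}\label{eq:modulus}
\|w_t-w_s\|\le\theta_s^++\sum_{s<i<t}r_i+\theta_t^+\le2\theta_t^++\frac{t-s}A .
\end{equation}

Next we sum the thresholds. Since $0\le\theta_{t+1}\le|\theta_t^+-1/(2A)|$,
\[
\theta_{t+1}^2\le(\theta_t^+)^2-\frac{\theta_t^+}A+\frac1{4A^2}.
\]
Either $r_t=0$ or $r_t>\theta_t$, so $(\theta_t^+)^2\le\theta_t^2+3r_t^2$.
Telescoping gives $\sum_t\theta_t^+\le A(16+3V)+T/(4A)$. With
\eqref{eq:modulus}, this yields
\[
\sum_t\|w_t-w_{t-\tau_t}\|\le\frac\Lambda A+32A+6AV .
\]
Add Theorem~\ref{thm:master}, keeping only this anchor's negative term. For
$a\ge\beta$, calculus gives
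$\sup_{v\ge0}\{av-\beta(e^v-1)\}\le a\ln(a/\beta)$. We use this with $v=V/28$
and $a=168A$. The left side of Theorem~\ref{thm:lag} is then at most
\begin{equation}\label{eq:A}
2b+2\sqrt T+\frac\Lambda A+32A+168A\ln\frac{672A^2}{b^2}.
\end{equation}

This holds for every scale. Put $L=\ln(2+\Lambda/b^2)\ge\ln2$, and choose the
largest scale $A\le\max(b,\sqrt{\Lambda/L})$. Then
$A\ge\frac12\sqrt{\Lambda/L}$, so $2\sqrt T+\Lambda/A=O(\sqrt{\Lambda L})$. If
$A=b$, the last two terms of \eqref{eq:A} are $O(b)$. Otherwise
$A\le\sqrt{\Lambda/L}$ and the logarithm is $O(L)$, so they are
$O(\sqrt{\Lambda L})$.
\end{proof}

\section{PROOF OF THE JUMP INEQUALITY}\label{app:jump}
\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Choose $j$ with $\epsilon/4\le2^{-j}<\epsilon/2$, so that
$4^j\le16/\epsilon^2$. If $T\le4^j$, use $N_T(\epsilon)\le T$. Otherwise the
$j$-th fixed anchor has initial mass at least $b/(4\sqrt T)$. Let $V$ be its sum
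of squared diameters. The left side of Theorem~\ref{thm:master} is at least
$-3T$, so
\[
\frac b{4\sqrt T}\bigl(e^{V/28}-1\bigr)\le2b+2\sqrt T+3T\le7bT .
\]
Hence $V\le28\ln(1+28T^{3/2})$. Each recall adds more than $4^{-j}$ to $V$, so
there are at most $4^jV$ recalls.

Suppose $4^j<s<t$ and the anchor is not recalled in rounds $s,\dots,t$. Then
$w_s$ and $w_t$ are within $2^{-j}$ of the same point, so
$\|w_s-w_t\|<\epsilon$. Thus all but at most $4^j$ of the intervals counted by
$N_T(\epsilon)$ contain a recall. A round lies in at most two of these
intervals, so $N_T(\epsilon)\le4^j(1+2V)$.
\end{proof}

\section{PROOF OF THE LOWER BOUND FOR INVARIANT LEARNERS}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Take $X_0=48^4$. Put $X=R\sqrt{WH}/B\ge X_0$ and
$n=W/H\ge4R^2$. The sequence will have $\nu$ phases of $k$ probes each, where
\[
\nu=\min\Bigl\{\Bigl\lfloor\frac n{4R^2}\Bigr\rfloor,\ \Bigl\lfloor\frac{\log_2X}2\Bigr\rfloor\Bigr\}\ge1,
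\qquad k=\Bigl\lfloor\frac n{2\nu}\Bigr\rfloor\ge\frac n{4\nu}\ge R^2 .
\]
Let $\mu=R/\sqrt k\le1$ and $\kappa=\mu/8$. For $0\le i<\nu$ let $a_i=2^ia_0$,
where
\[
a_0=\Bigl\lceil\frac{5B}{R\sqrt k}\Bigr\rceil\le\frac{6B}{R\sqrt k}.
\]
The inequality holds because $B\ge R\sqrt W\ge R\sqrt k$. Using
$R\sqrt n=XB/H$ and $\nu\le2^\nu\le\sqrt X$,
\begin{equation}\label{eq:cap}
a_{\nu-1}\le\frac{3\cdot2^\nu B}{R\sqrt k}\le\frac{6\cdot2^\nu\sqrt\nu\,H}X\le6HX^{-1/4}\le\frac H8 .
\end{equation}

\emph{The sequence.} Let $[p]$ denote $p$ clipped to $[0,1]$, so that
$|p|\ge[p]$ and $|1-p|\ge1-[p]$. A probe in phase $i$ takes an unused basis
vector $e$ and repeats the following step at most $a_i$ times. Let $q$ be the
expectation of $[p]$, where $p$ is the learner's prediction on $e$ after the
history built so far.
\begin{itemize}
\item If $q<\kappa$, append the \emph{light} example $(e,1,1)$.
\item If $q\ge\kappa$, append the \emph{heavy} example $(e,0,H)$ and end the
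probe. The probe \emph{succeeds}.
\end{itemize}
A probe that appends $a_i$ light examples \emph{fails}. The construction uses
only expectations, so the sequence does not depend on the learner's coins. There
are $k\nu\le n/2$ probes, each of weight at most $2H$. So the dimension suffices
and the total weight is at most $W$. Phases $0,\dots,i$ contain at most $2ka_i$
light examples, and each adds at least $-\kappa$ to $\E\Reg(0)$.

\emph{At least half of the probes in each phase succeed.} Suppose that more than
$k/2$ probes fail in phase $i$. Stop the sequence after that phase, and replace
each heavy example by $H$ unit copies. By invariance, the distribution of the
prediction on each light example is unchanged. On the copies of heavy examples
the zero vector has no loss, so they add a nonnegative amount to $\Reg(0)$. On
this unit weight sequence, therefore,
\[
\E\Reg(0)\ge-2ka_i\kappa=-ka_i\mu/4 .
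\]
Let $u$ be $\mu$ times the sum of the vectors of the failed probes of phase $i$.
Then $\|u\|\le\mu\sqrt k=R$. These vectors occur only with label $1$, and
$\mu\le1$, so the loss of $u$ is less than that of $0$ by at least $ka_i\mu/2$.
Hence
\[
\E\Reg(u)\ge ka_i\mu/4=a_iR\sqrt k/4\ge5B/4,
\]
which contradicts the hypothesis.

\emph{The weighted regret.} In the original sequence each heavy example adds at
least $H\kappa$ to $\E\Reg(0)$. By \eqref{eq:cap},
\[
\E\Reg(0)\ge\frac{k\nu}2H\kappa-2ka_{\nu-1}\kappa\ge\frac{k\nu H\kappa}4
=\frac{\nu HR\sqrt k}{32}\ge\frac{R\sqrt{WH\nu}}{64}.
\]
Finally, $\nu\ge\min\{W/(8R^2H),\ \frac14\log_2X\}$, which gives the stated
bound.
\end{proof}

\section{PROOF OF THE LOWER BOUND FOR JUMPS}\label{app:jumplower}
\begin{proof}[Proof of Theorem~\ref{thm:jumplower}]
Use $\nu=\lfloor\log_2(\epsilon T/B)\rfloor\ge1$ phases of
$k=\lfloor1/(64\epsilon^2)\rfloor\ge1/(128\epsilon^2)$ probes each. Put
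$\mu=1/\sqrt k$ and $\kappa=\mu/8\ge\epsilon$. Since $\epsilon\ge2/\sqrt T$, we
have $k\le T\le B^2$. So $a_0=\lceil5B/\sqrt k\rceil\le6B/\sqrt k$. Let
$a_i=2^ia_0$.

A probe in phase $i$ takes a unit vector $e$ orthogonal to the learner's current
point and to the vectors of all earlier probes. It then repeats the following
step at most $a_i$ times. If $\ip{e}{w_t}<\kappa$, it presents $g_t=-e$.
Otherwise it ends at once, and succeeds. A probe that presents $a_i$ losses
fails. The total length is less than
$ka_02^\nu\le6\sqrt k\,\epsilon T<T$. Each probe presents at least one loss, so
the dimension suffices. Pad the sequence with zero losses.

Up to the end of phase $i$ the learner's total loss is at least
$-2ka_i\kappa=-ka_i\mu/4$. Suppose more than $k/2$ probes of that phase fail.
Then $\mu$ times the sum of their vectors lies in the unit ball and has loss at
most $-ka_i\mu/2$. The regret at that time is at least $a_i\sqrt k/4>B$, a
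contradiction. So at least $k\nu/2$ probes succeed. During each of them
$\ip{e}{w_t}$ rises from $0$ to at least $\epsilon$, and their intervals meet
only at endpoints. Hence $N_T(\epsilon)\ge k\nu/2\ge\nu/(256\epsilon^2)$.
\end{proof}

\end{document}
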